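\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\fB}{\mathfrak B}
\newcommand{\bb}{\mathbf b}
\newcommand{\bs}{\boldsymbol\sigma}
\newcommand{\bff}{\mathbf f}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\Th}{\Theta}
\newcommand{\e}{\varepsilon}
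\newcommand{\f}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\bf Coupled Forward-Backward Stochastic Linear-Quadratic Controls: Equilibrium Riccati Equations and a Sharp Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the non-symmetric equilibrium Riccati equation (ERE) of a time-inconsistent linear-quadratic problem for a forward-backward stochastic differential equation with bounded deterministic coefficients. L\"u, Ma and Wang solved the ERE when the forward equation is free of the backward variables $(Y,Z)$ and the weights satisfy positivity and monotonicity conditions. We let $(Y,Z)$ enter the forward drift and $Y$ enter the forward diffusion. We assume that the state equation is solvable, the weights are continuous, and the cost is uniformly convex. The ERE then has a unique maximal solution, which is global if and only if its non-symmetric component is square integrable. The solution is global if the control can cancel the coupling with bounded gains; this includes the decoupled case. It is also global, for every coupling, if the control can produce any drift with bounded gain and without producing noise. For constant control matrices $B,D$, the last condition reads $B(\ker D)=\R^n$. We prove that it is necessary and sufficient for the ERE to be solvable for all remaining data satisfying our assumptions. The a priori estimates rest on an inequality for triangular kernels of finite rank.
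\end{abstract}

\section{Introduction}\label{s1}

Throughout, $W$ is a one-dimensional Brownian motion on a complete probability space, $\mathbb F=\{\mathcal F_t\}$ is its augmented filtration, $\E_t=\E[\,\cdot\,|\mathcal F_t]$, and $T>0$. We write $\Sy^n$ for the symmetric $n\times n$ matrices and $\cU[t,T]$ for the square integrable, progressively measurable $\R^k$-valued processes on $[t,T]$. Given $t\in[0,T)$, $x\in L^2_{\mathcal F_t}(\Omega;\R^n)$ and $u\in\cU[t,T]$, the state $(X,Y,Z)\in\R^n\times\R^m\times\R^m$ obeys the forward-backward stochastic differential equation (FBSDE)
\begin{equation}\label{state}
\begin{cases}
dX=(AX+Bu+A_1Y+A_2Z)\,ds+(CX+Du+C_1Y)\,dW,\\
dY=-(\wh AX+\wh Bu+\wh CY+\wh DZ)\,ds+Z\,dW,\\
X(t)=x,\qquad Y(T)=HX(T).
\end{cases}
\end{equation}
The coefficients are deterministic matrix functions of $s$, and $H\in\R^{m\times n}$. We call $(A_1,A_2,C_1)$ the \emph{coupling}, and we call the system \emph{decoupled} if the coupling vanishes. With the column vector $\xi=(X,u,Y,Z)\in\R^d$, $d=n+k+2m$, and
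\[
\bb=(A,B,A_1,A_2),\qquad \bs=(C,D,C_1,0),\qquad \bff=(\wh A,\wh B,\wh C,\wh D),
\]
the equations become $dX=\bb\xi\,ds+\bs\xi\,dW$ and $dY=-\bff\xi\,ds+Z\,dW$. The cost is
\begin{equation}\label{cost}
\cJ(t,x;u)=\frac12\E_t\Big[\int_t^T\la\bQ(t,s)\xi(s),\xi(s)\ra ds+\la G_1(t)X(T),X(T)\ra+\la G_2(t)Y(t),Y(t)\ra\Big].
\end{equation}
As in \cite{LMW}, we refer to \eqref{state}--\eqref{cost} as \textbf{Problem (TI-FBSLQ)}.

Wang, Yong and Zhou \cite{WYZ} showed that control problems for FBSDEs are time-inconsistent in general, even if the weights do not depend on $t$. One therefore looks for equilibrium strategies, in the sense of \cite{Strotz,BKM,Yong}, and their existence reduces to the solvability of an equilibrium Riccati equation (ERE). For forward systems with positive weights that are monotone in $t$, the ERE was solved by Yong \cite{Yong}. Ma and Wang \cite{MW} gave a direct proof. See \cite{Cai} for deterministic systems and \cite{CLW} for an infinite horizon.

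For decoupled FBSDEs, L\"u and Ma \cite{LM} characterized the equilibrium strategies and solved the ERE in a one-dimensional case. The result closest to ours is due to L\"u, Ma and Wang \cite[Theorem 1.1]{LMW}. They proved well-posedness in every dimension for decoupled systems with continuous weights and $\bQ=\operatorname{diag}(Q,R,M,N)$, assuming that
\begin{equation}\label{old}
R,G_2\ge\delta I,\qquad Q,M,N,G_1\ge0,\qquad\text{all six weights are nondecreasing in }t.
\end{equation}
For coupled FBSDEs, pre-committed optimal controls were studied in \cite{HJX}. A different ERE, arising from a leader-follower game, was solved in \cite{LMW2} under rank or dimension restrictions. We know of no global solvability result for the ERE of the coupled system \eqref{state}. This paper gives such results and shows where they stop.

We use $|\cdot|$ for the Euclidean and spectral norms, and $\|\cdot\|_2$ for the norm of $L^2([t,T]\times\Omega)$. A solution of \eqref{state} is an adapted triple with $X,Y$ continuous, $\E\sup(|X|^2+|Y|^2)<\infty$ and $\|Z\|_2<\infty$. Our assumptions are the following.

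\medskip\noindent\textbf{(H1)} The coefficients $\bb,\bs,\bff$ are bounded and measurable. The weights $\bQ:[0,T]^2\to\Sy^d$, $G_1:[0,T]\to\Sy^n$ and $G_2:[0,T]\to\Sy^m$ are continuous.

\medskip\noindent\textbf{(H2)} For $u=0$, equation \eqref{state} has a solution for every $(t,x)\in[0,T)\times\R^n$.

\medskip\noindent\textbf{(H3)} There is $\delta>0$ such that $2\E\cJ(t,0;u)\ge\delta\|u\|_2^2$ for all $t\in[0,T)$ and $u\in\cU[t,T]$.

\medskip
Assumption (H2) is automatic for decoupled systems. By Lemma \ref{l-dec} below, it makes \eqref{state} uniquely solvable for every control, so that \eqref{cost} is defined. Assumption (H3) is the uniform convexity condition of Sun, Li and Yong \cite{SLY}. It holds if $\bQ=\operatorname{diag}(Q,R,M,N)$ with $R\ge\delta I$ and $Q,M,N,G_1,G_2\ge0$, and it also allows indefinite weights.

\begin{definition}\label{d-eq}
A function $\Th\in L^\infty(a,T;\R^{k\times n})$ is \emph{admissible} on $[a,T]$ if \eqref{state} with $u=\Th X$ has a solution for every $(t,x)\in[a,T)\times\R^n$. A \emph{closed-loop equilibrium strategy} is a function $\Th$, admissible on $[0,T]$, such that
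\[
\liminf_{\e\downarrow0}\frac{\cJ(t,x;u^\e)-\cJ(t,x;u^0)}{\e}\ge0\quad\text{a.s.}
\]
for all $t\in[0,T)$, $x\in L^2_{\mathcal F_t}(\Omega;\R^n)$ and $v\in L^2_{\mathcal F_t}(\Omega;\R^k)$. Here $u^\e$ is the control obtained by solving \eqref{state} with $u=\Th X+v\chi_{[t,t+\e)}$.
\end{definition}

For decoupled systems this is the definition used in \cite{LMW}. To write the ERE, associate with $P_2(s)\in\R^{m\times n}$ and $\Th(s)$ the matrices
\begin{gather*}
F_0=\begin{pmatrix}I\\0\\P_2\\P_2(C+C_1P_2)\end{pmatrix},\qquad
F_1=\begin{pmatrix}0\\I\\0\\P_2D\end{pmatrix},\qquad F=F_0+F_1\Th,\\
A_\Th=\bb F,\qquad C_\Th=\bs F,\qquad \wt B=\bb F_1=B+A_2P_2D,\qquad
\Lambda=(P_2\bb+\bff)F_1=P_2\wt B+\wh B+\wh DP_2D.
\end{gather*}
The ERE is the system
\begin{equation}\label{ERE}
\begin{cases}
\partial_sP_1(t,s)+P_1(t,s)A_\Th+A_\Th^\top P_1(t,s)+C_\Th^\top P_1(t,s)C_\Th+F^\top\bQ(t,s)F=0,& t\le s\le T,\\
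\dot P_2+(P_2\bb+\bff)F=0,\\
P_1(t,T)=G_1(t),\qquad P_2(T)=H,
\end{cases}
\end{equation}
in which $\Th=-K^{-1}L$, where
\begin{equation}\label{KL}
\begin{aligned}
K(s)&=D^\top P_1(s,s)D+F_1^\top\bQ(s,s)F_1,\\
L(s)&=\wt B^\top P_1(s,s)+D^\top P_1(s,s)(C+C_1P_2)+F_1^\top\bQ(s,s)F_0+\Lambda^\top G_2(s)P_2 .
\end{aligned}
\end{equation}
For a decoupled system with block diagonal $\bQ$, this is exactly the ERE of \cite{LMW}.

A \emph{solution on $[a,T]$} is a continuous pair $(P_1(t,s),P_2(s))\in\Sy^n\times\R^{m\times n}$, $a\le t\le s\le T$, absolutely continuous in $s$, such that $K$ is invertible a.e., $\Th=-K^{-1}L$ is essentially bounded, and \eqref{ERE} holds. A solution on $(a,T]$ is a pair that is a solution on every $[a',T]$ with $a'>a$. A solution on $[0,T]$ is called \emph{global}. The following verification result is the coupled version of the one in \cite{LM}.

\begin{proposition}\label{p-ver}
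Assume {\rm(H1)--(H3)}. Then $\Th$ is a closed-loop equilibrium strategy if and only if $\Th=-K^{-1}L$ for a global solution of the ERE. In that case the equilibrium cost is $\frac12\la\mathbb V(t)x,x\ra$, where $\mathbb V(t)=P_1(t,t)+P_2(t)^\top G_2(t)P_2(t)$.
\end{proposition}

Once a coupling is present, \eqref{old} no longer guarantees an equilibrium.

\begin{example}\label{ex1}
Let $n=k=m=1$ and
\[
dX=(X-Y)ds,\quad dY=(X-Y-u)ds+Z\,dW,\quad Y(T)=X(T),\qquad
2\cJ=\E_t\int_t^Tu^2ds+2Y(t)^2 .
\]
For $u=0$, a solution is $X=Y=x$, $Z=0$. So (H1)--(H3) and \eqref{old} hold for every $T$. The ERE gives $\Th=-2P_2$ and $\dot P_2=(1-P_2)^2-\Th=1+P_2^2$. Hence $P_2(s)=\tan(\frac\pi4-T+s)$, and there is no equilibrium strategy if $T\ge3\pi/4$.
\end{example}

The proof in \cite{LMW} differentiates $\mathbb V$ and applies Gronwall's inequality. In our setting that argument meets two obstacles.

\smallskip
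1. \textbf{Superlinear terms.} The coupling makes the equation for $P_2$ cubic even when $\Th=0$. It also puts terms of size $|P_1||P_2|^2$ into the derivative of $\mathbb V$.

\smallskip
2. \textbf{Weights without sign or monotonicity.} The matrix $\mathbb V$ need not be positive or of bounded variation. The contribution of the $t$-dependence of the weights cannot be discarded.

\smallskip
We proceed in three steps instead.
\begin{itemize}
\item[(i)] We add a deterministic input to the feedback on a short interval and complete the square approximately. An inequality for triangular kernels of finite rank makes the error small, \emph{uniformly in the size of the solution}.
\item[(ii)] We deduce two facts that hold for every coupling. The matrix $\Lambda$ satisfies an integral bound. The equilibrium trajectory has the least energy among these perturbations, up to a constant factor and a term of order $|x|^2$.
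\item[(iii)] The second fact bounds the solution in terms of $\int|P_2|^2ds$. The first bounds this integral under a rank condition.
\end{itemize}

To measure the part of the coupling that the control cannot cancel, fix any $\Xi_1,\Xi_2\in L^\infty(0,T;\R^{k\times m})$ with $D\Xi_2=0$. The choice $\Xi_1=\Xi_2=0$ is allowed. Put
\[
\rho=|A_1-B\Xi_1|+|A_2-B\Xi_2|+|C_1-D\Xi_1| .
\]
Let $P^0$ be the solution of the second equation of \eqref{ERE} for $\Th=0$. It exists on $[0,T]$ by (H2) and Lemma \ref{l-dec}. Finally, let
\[
\omega(\tau)=\sup\big\{|\bQ(t,r)-\bQ(s,r)|+|G_1(t)-G_1(s)|+|G_2(t)-G_2(s)|:\ |t-s|\le\tau,\ r\in[0,T]\big\}.
\]
The letter $\cC$ denotes positive constants that depend only on $n,k,m,T,\delta$ and an upper bound for the sup norms of the coefficients, the weights, $P^0$, $\Xi_1$ and $\Xi_2$. In particular, $\cC$ never depends on $\Th$.

\begin{theorem}\label{main}
Assume {\rm(H1)--(H3)}. There is a constant $\cC_*$, depending only on $\omega$ and the quantities on which $\cC$ depends, with the following properties.
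\begin{itemize}
\item[\rm(i)] The ERE has a unique maximal solution. It satisfies $K\ge\delta I$ a.e.\ and
\begin{equation}\label{bound}
|P_1(t,s)|+|P_2(s)|^2\le\cC_*\exp\Big(\cC_*\int_s^T\rho|P_2|^2dr\Big).
\end{equation}
Either the solution is global, or it is defined on some $(t_*,T]$ and $\int_{t_*}^T\rho|P_2|^2dr=\infty$.
\item[\rm(ii)] The solution is global if $\rho=0$, and more generally if $\int_0^T\rho\,ds\le1/(2\cC_*^2)$.
\item[\rm(iii)] The solution is global, for every coupling, if there is $\Xi_0\in L^\infty(0,T;\R^{k\times n})$ with
\begin{equation}\label{rank}
B\Xi_0=I,\qquad D\Xi_0=0.
\end{equation}
\end{itemize}
In cases {\rm(ii)} and {\rm(iii)}, Problem {\rm(TI-FBSLQ)} has exactly one closed-loop equilibrium strategy, up to null sets.
\end{theorem}

For decoupled systems, take $\Xi_1=\Xi_2=0$, so that $\rho=0$. All of \eqref{old} can then be replaced by (H3).

\begin{corollary}\label{cor}
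Let the system be decoupled, and assume {\rm(H1)} and {\rm(H3)}. Then the ERE has a unique global solution, and $\sup_t|\mathbb V(t)|\le(1+\sup_t|G_2(t)|)\,\cC_*$. If $\bQ\ge0$ and $G_1\ge0$, then $P_1\ge0$.
\end{corollary}

The next theorem shows that the structural conditions in Theorem \ref{main} are sharp.

\begin{theorem}\label{sharp}
Fix $n,k\ge1$ and constant matrices $B,D\in\R^{n\times k}$.
\begin{itemize}
\item[\rm(i)] The ERE has a global solution for all $m$, all $T$ and all remaining data satisfying {\rm(H1)--(H3)} if and only if $B(\ker D)=\R^n$.
\item[\rm(ii)] Let $D=0$ and $C_1=0$, and fix also $m$ and constant $A_1,A_2\in\R^{n\times m}$. The ERE has a global solution for all $T$ and all remaining data satisfying {\rm(H1)--(H3)} if and only if the ranges of $A_1$ and $A_2$ lie in the range of $B$.
\end{itemize}
When the respective condition fails, there is a counterexample with constant coefficients and constant weights satisfying \eqref{old}.
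\end{theorem}

\begin{remark}
Corollary \ref{cor} is false if (H3) is dropped. Indeed, if the cost does not involve $(Y,Z)$ and the weights do not depend on $t$, then $P_1$ solves the classical Riccati equation. By \cite{SLY}, that equation has a solution with $K$ uniformly positive definite exactly when (H3) holds, and it may blow up otherwise.

Continuity cannot be dropped either, even at one point. Take $T=1$, $dX=u\,ds$ in dimension one, and $Y=Z=0$. Let the nonzero weights be $G_1(t)=3-2t$ and $R$, with $R(t,s)=9-8t/s$ for $t<s$ and $R(t,s)=1$ for $t\ge s$. Then $1\le R\le9$, and $R$ is continuous except at $(0,0)$. Substitution shows that the solution on $(0,1]$ is $P_1(t,s)=3/s-2t/s^2$, $\Th(s)=-1/s$. It does not extend to $0$.
\end{remark}

\begin{remark}
Example 1.1 in the arXiv version of \cite{LMW} asserts blow-up for a decoupled problem with $G_2=0$, which would contradict Corollary \ref{cor}. The system there is $\dot P_1=P_1^2-2eP_2^2$, $\dot P_2=P_1P_2$, $P_1(2)=P_2(2)=1$. The argument replaces $2eP_2^2$ by $2e^{P_1^2}$, which is not valid. In fact $P_2>0$ and $\frac d{ds}(P_1/P_2)=-2eP_2<0$, so $P_1\ge P_2>0$ for $s\le2$. It follows that $P_2\le1$ and $P_1\le1+4e$ on $[0,2]$.
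\end{remark}

\begin{remark}
We do not treat random coefficients or a forward diffusion that contains $Z$. Uniqueness of equilibria is meant among bounded linear feedbacks. For one fixed set of data, the conditions in Theorem \ref{main}(ii)--(iii) are only sufficient. Unlike the explicit bound obtained under \eqref{old} in \cite{LMW}, our bound depends on $\omega$.
\end{remark}

Section \ref{s2} contains the tools and the proof of Proposition \ref{p-ver}. The a priori estimates are derived in Section \ref{s3}. Theorem \ref{main} is proved in Section \ref{s4}, and Theorem \ref{sharp} in Section \ref{s5}. Assumptions (H1)--(H3) are in force from Subsection \ref{s22} to the end of Section \ref{s4}.

\section{Preliminary results}\label{s2}

\subsection{Two lemmas}

The first lemma is the usual decoupling of a linear FBSDE; compare \cite[Chapter 2]{MY}.

\begin{lemma}\label{l-dec}
Assume {\rm(H1)}. A function $\Th\in L^\infty(a,T;\R^{k\times n})$ is admissible on $[a,T]$ if and only if
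\begin{equation}\label{P2}
\dot P_2+(P_2\bb+\bff)F=0,\qquad P_2(T)=H,
\end{equation}
has a solution on $[a,T]$. In that case, let $t\in[a,T)$, let $x\in L^2_{\mathcal F_t}(\Omega;\R^n)$, and let $\alpha,\beta,\gamma$ be square integrable and progressively measurable. Then the system
\[
dX=(\bb\xi+\alpha)ds+(\bs\xi+\beta)dW,\quad dY=-(\bff\xi+\gamma)ds+Z\,dW,\quad u=\Th X,
\]
with $X(t)=x$ and $Y(T)=HX(T)$, has a unique solution, and
\[
\E\sup(|X|^2+|Y|^2)+\|Z\|_2^2\le c\,\big(\E|x|^2+\|\alpha\|_2^2+\|\beta\|_2^2+\|\gamma\|_2^2\big).
\]
The constant $c$ depends only on $T$ and on bounds for the coefficients, $\Th$ and $P_2$. If $\alpha,\beta,\gamma$ vanish, then $\xi=FX$.
\end{lemma}

\begin{proof}
Suppose that $P_2$ solves \eqref{P2}. Set $\wt Y=Y-P_2X$ and $\wt Z=Z-P_2(\bs\xi+\beta)$. Since $\bs\xi$ does not contain $Z$, this change of unknowns is invertible:
\[
\xi=FX+\wt\xi,\qquad\wt\xi=(0,\,0,\,\wt Y,\,\wt Z+P_2C_1\wt Y+P_2\beta).
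\]
By It\^o's formula and \eqref{P2}, the backward equation is equivalent to
\[
d\wt Y=-\big[(P_2\bb+\bff)\wt\xi+P_2\alpha+\gamma\big]ds+\wt Z\,dW,\qquad\wt Y(T)=0.
\]
This is a linear backward equation that does not contain $X$. Once it is solved, $X$ solves a linear SDE. The standard results for these two equations give existence, uniqueness, the estimate and the last assertion.

Conversely, let $\Th$ be admissible, and suppose that \eqref{P2} has no solution on $[a,T]$. Its maximal solution then lives on some $(t,T]$ with $t\ge a$, and is unbounded near $t$. Solve the closed-loop system from time $t$ with the $n$ unit vectors as initial states, and arrange the solutions in matrices $\mathbf X,\mathbf Y$. The first part of the proof and path continuity give, almost surely, $\mathbf Y(s)=P_2(s)\mathbf X(s)$ for all $s>t$. Since $\mathbf X(t)=I$, the matrix $P_2(s)=\mathbf Y(s)\mathbf X(s)^{-1}$ has a finite limit as $s\downarrow t$. This is a contradiction.
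\end{proof}

An open-loop control can be absorbed into $\alpha,\beta,\gamma$. So the lemma with $\Th=0$ gives the well-posedness of \eqref{state}, with a constant $\cC$.

For general $N\times N$ matrices, triangular truncation can increase the norm by a factor of order $\log N$ \cite{KP}. The next lemma shows that when the triangular part is generated by finitely many functions, the loss depends only on their number, even after taking absolute values. It is a time-varying relative of the bounds on the $L^1$ norm of an impulse response by Hankel singular values \cite{BD,GCP}.

\begin{lemma}\label{l-tri}
Let $\mathbb H$ be a Euclidean space, let $a,b\in L^1(t,T;\mathbb H)$, and let $\fB$ be a real bilinear form on $L^\infty(t,T)$ with $|\fB(\psi,\f)|\le\beta\|\psi\|_\infty\|\f\|_\infty$. Suppose that
\[
\fB(\chi_I,\chi_J)=\Big\la\int_Ia\,ds,\int_Jb\,dr\Big\ra
\]
for all intervals $I,J$ with $\sup I\le\inf J$. Then
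\[
\int_t^T\!\!\int_s^T|\la a(s),b(r)\ra|\,dr\,ds\le6\pi\beta\dim\mathbb H .
\]
\end{lemma}

\begin{proof}
Divide $[t,T]$ into equal consecutive intervals $I_1,\dots,I_N$, and put $k_{ij}=\fB(\chi_{I_i},\chi_{I_j})$. The averages of $a$ and $b$ over these intervals converge to $a$ and $b$ in $L^1$. Hence $\sum_{i<j}|k_{ij}|$ converges to the double integral as $N\to\infty$, and it suffices to bound this sum.

We use Grothendieck's theorem in factorization form, together with the fact that the real Grothendieck constant is less than $2$; see \cite{Pisier}. It provides probability vectors $p,q\in\R^N$ such that
\[
\Big|\sum_{i,j}k_{ij}\psi_i\f_j\Big|\le2\beta\Big(\sum_ip_i\psi_i^2\Big)^{1/2}\Big(\sum_jq_j\f_j^2\Big)^{1/2},\qquad\psi,\f\in\R^N.
\]
Put $\mu_i=p_i+q_i+1/N$ and $h_{ij}=k_{ij}/\sqrt{\mu_i\mu_j}$. The matrix $(h_{ij})$ has norm at most $2\beta$.

Divide $[0,3]$ into consecutive intervals $J_i$ of length $\mu_i$, with midpoints $z_i$. Since $z_j-z_i=\sum_{i\le l<j}(z_{l+1}-z_l)$,
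\begin{equation}\label{cuts}
\sum_{i<j}|k_{ij}|=\sum_{l=1}^{N-1}(z_{l+1}-z_l)\sum_{i\le l<j}|h_{ij}|\frac{\sqrt{\mu_i\mu_j}}{z_j-z_i}.
\end{equation}
Fix $l$. The block $(h_{ij})_{i\le l<j}$ has rank at most $\dim\mathbb H$ and norm at most $2\beta$. By the singular value decomposition, it is a sum of at most $\dim\mathbb H$ matrices $\sigma(f_ig_j)$, with $0\le\sigma\le2\beta$ and unit vectors $f,g$. For each of them, the functions
\[
\tilde f=\sum_{i\le l}|f_i|\mu_i^{-1/2}\chi_{J_i},\qquad\tilde g=\sum_{j>l}|g_j|\mu_j^{-1/2}\chi_{J_j}
\]
have $L^2$ norm one and are supported on opposite sides of a point. Jensen's inequality on each $J_i\times J_j$ gives
\[
\sum_{i\le l<j}|f_i||g_j|\frac{\sqrt{\mu_i\mu_j}}{z_j-z_i}\le\iint\frac{\tilde f(z)\tilde g(z')}{z'-z}\,dz\,dz'\le\pi.
\]
The last step is Hilbert's inequality: the kernel $1/(z+z')$ has norm $\pi$ on $L^2(0,\infty)$ \cite[Chapter IX]{HLP}. Thus each inner sum in \eqref{cuts} is at most $2\pi\beta\dim\mathbb H$. Since $z_N-z_1\le3$, the lemma follows.
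\end{proof}

\subsection{An auxiliary forward system}\label{s22}

Let $\Th$ be admissible on $[a,T]$. We do not yet require $\Th=-K^{-1}L$. Define $P_2$ by \eqref{P2}. The first equation of \eqref{ERE} is then linear, and it defines a continuous function $P_1$ on all of $[0,T]\times[a,T]$. Define $K$ and $L$ by \eqref{KL}.

Fix $t\in[a,T)$. For $x\in\R^n$ and a \emph{deterministic} input $w\in L^\infty(t,T;\R^k)$, consider the SDE
\begin{equation}\label{aux}
dX=(A_\Th X+\wt Bw)ds+(C_\Th X+Dw)dW,\qquad X(t)=x.
\end{equation}
Put
\[
\zeta=\zeta^{x,w}=FX+F_1w=(X,u,y,z),\qquad\|\zeta\|^2=\|\zeta\|_2^2+\E|X(T)|^2,\qquad\eta(s)=\int_s^T\Lambda w\,dr .
\]
A bar denotes expectation, so that $\bar X=\E X$ and $\bar\zeta=\E\zeta$. We have $u=\Th X+w$, $y=P_2X$ and $z=P_2\bs\zeta$. By \eqref{P2},
\begin{equation}\label{defect}
dX=\bb\zeta\,ds+\bs\zeta\,dW,\qquad dy=(-\bff\zeta+\Lambda w)ds+z\,dW,\qquad y(T)=HX(T).
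\end{equation}
So $\zeta$ solves \eqref{state} up to the term $\Lambda w$. Taking expectations gives
\begin{equation}\label{mean}
|\bar y(s)+\eta(s)|=\Big|H\bar X(T)+\int_s^T\bff\bar\zeta\,dr\Big|\le\cC\|\zeta\|,\qquad s\in[t,T].
\end{equation}

For $S\in L^\infty(t,T;\Sy^d)$ and $G\in\Sy^n$, let $\Pi=\Pi^{S,G}$ solve
\[
\dot\Pi+\Pi A_\Th+A_\Th^\top\Pi+C_\Th^\top\Pi C_\Th+F^\top SF=0,\qquad\Pi(T)=G,
\]
and set
\[
L^{S,G}=\wt B^\top\Pi+D^\top\Pi C_\Th+F_1^\top SF,\qquad K^{S,G}=D^\top\Pi D+F_1^\top SF_1 .
\]
It\^o's formula for $\la\Pi X,X\ra$ yields
\begin{equation}\label{ito}
\begin{aligned}
q^{S,G}(x,w)&:=\E\Big[\int_t^T\la S\zeta,\zeta\ra ds+\la GX(T),X(T)\ra\Big]\\
&=\la\Pi(t)x,x\ra+\int_t^T\big(2\la L^{S,G}\bar X,w\ra+\la K^{S,G}w,w\ra\big)ds .
\end{aligned}
\end{equation}
For $(S,G)=(\bQ(r,\cdot),G_1(r))$ we write $q^r,L^r,K^r$. In this case $\Pi=P_1(r,\cdot)$, and
\begin{equation}\label{diag}
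K^s(s)=K(s),\qquad L^s(s)+\Lambda(s)^\top G_2(s)P_2(s)=K(s)\Th(s)+L(s).
\end{equation}
We also put $U=\Pi^{I,I}$, so that $\la U(t)x,x\ra=\|\zeta^{x,0}\|^2$. Using \eqref{mean} and \eqref{ito} with $w=0$ and initial time $s$, we get
\begin{equation}\label{PU}
|P_1(r,s)|+|P_2(s)|^2\le\cC|U(s)|,\qquad r\in[0,T],\ s\in[a,T].
\end{equation}

Finally, define the auxiliary cost
\[
\cI(x,w)=q^t(x,w)+\la G_2(t)y_*,y_*\ra,\qquad y_*=P_2(t)x+\eta(t).
\]
Note that $\cI(x,0)=\la\mathbb V(t)x,x\ra$.

\begin{lemma}\label{l-coer}
Let $u$ be the control component of $\zeta=\zeta^{x,w}$. Then
\begin{gather}
|2\E\cJ(t,x;u)-\cI(x,w)|\le\cC\|\eta\|_2(\|\zeta\|+\|\eta\|_2),\label{close}\\
\cC^{-1}\|\zeta\|^2-\cC(|x|^2+\|\eta\|_2^2)\le\cI(x,w)\le\cC\|\zeta\|^2.\label{coer}
\end{gather}
Estimate \eqref{close} also holds, with a constant depending on $\Th$, if $u$ is replaced by the control obtained by solving \eqref{state} with $u=\Th X+w$.
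\end{lemma}

\begin{proof}
By \eqref{defect}, the process $(X,u,y+\eta,z)$ solves \eqref{state} with the additional terms $(\alpha,\beta,\gamma)=-(A_1\eta,C_1\eta,\wh C\eta)$. Let $\xi=(X^u,u,Y^u,Z^u)$ solve \eqref{state} itself. Apply Lemma \ref{l-dec} with zero feedback to the difference. This gives
\[
\|\xi-\zeta\|^2+\E|Y^u(t)-y_*|^2\le\cC\|\eta\|_2^2 .
\]
By \eqref{mean}, $|y_*|\le\cC\|\zeta\|$. These two bounds imply \eqref{close} and the upper bound in \eqref{coer}. For the last assertion, apply Lemma \ref{l-dec} to the difference with the feedback $\Th$ instead.

Next, $\|\xi\|\le\cC(|x|+\|u\|_2)$. Split $\xi$ into the solutions with data $(x,0)$ and $(0,u)$. Then (H3) gives
\[
2\E\cJ(t,x;u)\ge\delta\|u\|_2^2-\cC|x|(|x|+\|u\|_2)\ge\cC^{-1}\|\xi\|^2-\cC|x|^2 .
\]
The lower bound in \eqref{coer} now follows from $\|\xi-\zeta\|\le\cC\|\eta\|_2$, \eqref{close} and Young's inequality.
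\end{proof}

\subsection{Spike variations and the equilibrium value function}

Take $w=v\chi_{[t,t+\e)}$ with $v\in\R^k$. Then $\eta=O(\e)$ and $\eta$ vanishes after $t+\e$, so $\|\eta\|_2=O(\e^{3/2})$. On $[t,t+\e]$ we have $\bar X=x+O(\e)$. By (H1), the differences
\[
L^t(s)-L^s(s),\qquad K^t(s)-K(s),\qquad G_2(t)P_2(t)-G_2(s)P_2(s)
\]
tend to zero uniformly on that interval as $\e\downarrow0$. Hence \eqref{ito} and \eqref{diag} give
\begin{equation}\label{spike}
\cI(x,w)-\cI(x,0)=\int_t^{t+\e}\big(2\la(K\Th+L)x,v\ra+\la Kv,v\ra\big)ds+o(\e).
\end{equation}

\begin{lemma}\label{l-K}
For every $\Th$ admissible on $[a,T]$, we have $K\ge\delta I$ a.e.\ on $[a,T]$.
\end{lemma}

\begin{proof}
Take $x=0$ above. The control component of $\zeta$ satisfies
\[
\|u\|_2^2\ge\int_t^{t+\e}|\Th\bar X+v|^2ds=\e|v|^2+O(\e^2).
\]
By (H3), \eqref{close} and \eqref{spike}, $\int_t^{t+\e}\la Kv,v\ra ds\ge\delta\e|v|^2+o(\e)$. Divide by $\e$ and let $\e\downarrow0$ at a Lebesgue point $t$ of $K$.
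\end{proof}

\begin{proof}[Proof of Proposition \ref{p-ver}]
Let $\Th$ be admissible on $[0,T]$, and let $(x,v)$ be deterministic. The corresponding closed-loop solutions depend only on the increments of $W$ after $t$, so their costs are deterministic. By the last assertion of Lemma \ref{l-coer}, $2\cJ(t,x;u^0)=\la\mathbb V(t)x,x\ra$, and $2\cJ(t,x;u^\e)-2\cJ(t,x;u^0)$ has the expansion \eqref{spike}. By linearity and independence, the costs for $\mathcal F_t$-measurable $(x,v)$ are the same quadratic forms evaluated at $(x,v)$.

If $K\Th+L=0$ a.e., then \eqref{spike} and Lemma \ref{l-K} show that $\Th$ is an equilibrium strategy. Conversely, let $\Th$ be an equilibrium strategy. At common Lebesgue points of $K$ and $K\Th+L$ we obtain $2\la(K\Th+L)x,v\ra+\la Kv,v\ra\ge0$ for all $x,v$. This forces $K\Th+L=0$. Lemmas \ref{l-dec} and \ref{l-K} identify the admissible $\Th$ satisfying this equation with the feedbacks of global solutions of the ERE.
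\end{proof}

\section{A priori estimates for the ERE}\label{s3}

We keep the notation of Subsection \ref{s22}. All errors will be measured by
\[
\cN(x,w)=|x|+\|\zeta^{x,0}\|+\sup\big\{\|\zeta^{0,\psi w}\|:\ \psi\in L^\infty(t,T),\ |\psi|\le1\big\}.
\]
This quantity is finite. It dominates $\|\zeta^{x,w}\|$, and $\cN(0,\psi w)\le\cN(0,w)$ whenever $|\psi|\le1$.

Apply \eqref{mean} at $s=t$ to $\zeta^{0,\psi w}$, taking for $\psi$ the sign of each component of $\Lambda w$ in turn. This bounds $\int|\Lambda w|ds$ by $\cC\cN(0,w)$. Applying \eqref{mean} once more, now to $\zeta^{x,w}$, gives
\begin{equation}\label{Lam}
\int_t^T|\Lambda w|\,ds+\sup|\eta|+\sup|\bar y|\le\cC\cN(x,w).
\end{equation}

The main technical point is that the integrand in \eqref{ito} can be controlled even if the weights are chosen afresh at each time $s$.

\begin{proposition}\label{p-var}
Let $\Th$ be admissible on $[a,T]$. Let $S:[t,T]^2\to\Sy^d$ and $G:[t,T]\to\Sy^n$ be continuous, with $|S|,|G|\le1$. Then
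\[
\int_t^T\Big(\big|\la L^{S(s,\cdot),G(s)}(s)\bar X(s),w(s)\ra\big|+\big|\la K^{S(s,\cdot),G(s)}(s)w(s),w(s)\ra\big|\Big)ds\le\cC\cN(x,w)^2 .
\]
\end{proposition}

\begin{proof}
Write $\cN=\cN(x,w)$.

\smallskip\textbf{Step 1.} Let $S\in L^\infty(t,T;\Sy^d)$ and $G\in\Sy^n$ be fixed weights with $|S|,|G|\le1$. We show that
\begin{equation}\label{fixed}
\int_t^T|\la L^{S,G}\bar X,w\ra|\,ds\le(1+6\pi n)\cN^2 .
\end{equation}
Let $\dot\Phi=A_\Th\Phi$ and $\Phi(t)=I$. Put $a_1=\Phi^{-1}\wt Bw$ and $b_1=(L^{S,G}\Phi)^\top w$. Taking expectations in \eqref{aux}, we find
\[
\la L^{S,G}\bar X,w\ra(s)=\Big\la x+\int_t^sa_1\,dr,\ b_1(s)\Big\ra .
\]
Let $q[\cdot,\cdot]$ be the symmetric bilinear form associated with $q^{S,G}$. By its definition, $|q[(x,w),(x',w')]|\le\|\zeta^{x,w}\|\,\|\zeta^{x',w'}\|$. Polarizing \eqref{ito} gives
\[
q[(x,0),(0,\f w)]=\int_t^T\f\la x,b_1\ra ds.
\]
With $\f=\operatorname{sgn}\la x,b_1\ra$, we obtain $\int_t^T|\la x,b_1\ra|ds\le\cN^2$.

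Now set $\fB(\psi,\f)=q[(0,\psi w),(0,\f w)]$. This form has norm at most $\cN^2$. If the interval $I$ precedes $J$, the state driven by $\chi_Jw$ vanishes on $I$. So \eqref{ito} gives $\fB(\chi_I,\chi_J)=\la\int_Ia_1,\int_Jb_1\ra$. Lemma \ref{l-tri} with $\mathbb H=\R^n$ completes the proof of \eqref{fixed}.

\smallskip\textbf{Step 2.} Use \eqref{ito} and \eqref{fixed} with identity weights and $x=0$. They give $\int_t^T\la K^{I,I}w,w\ra ds\le\cC\cN^2$. For any weights with $|S|,|G|\le1$, formula \eqref{ito} with $w=0$ shows that $-U\le\Pi^{S,G}\le U$. Hence $|\la K^{S,G}w,w\ra|\le\la K^{I,I}w,w\ra$ pointwise. This bounds the second term in the proposition.

\smallskip\textbf{Step 3.} The matrix $L^{S,G}$ is linear in $(S,G)$. Expand $G(s)$ in a fixed basis of $\Sy^n$. The coefficients are bounded scalars, so \eqref{fixed} bounds the contribution of $G$. After expanding $S$ in the same way, it remains to treat $G=0$ and $S(s,r)=\vartheta(s,r)S_0$. Here $S_0$ is a constant matrix with $|S_0|\le1$, and $\vartheta$ is a continuous scalar function with $|\vartheta|\le1$.

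Let $\Psi(s):\Sy^n\to\Sy^n$ be a fundamental solution of the linear equation
\[
\dot\Pi+\Pi A_\Th+A_\Th^\top\Pi+C_\Th^\top\Pi C_\Th=0,
\]
and put $b_2=\Psi^{-1}[F^\top S_0F]$. For $\f\in L^\infty(t,T)$, variation of constants gives $\Pi^{\f S_0,0}(s)=\Psi(s)\big[\int_s^T\f b_2\,dr\big]$. Equip $\Sy^n$ with the trace inner product, and define $a_2(s)\in\Sy^n$ by
\[
\la a_2,P\ra=\big\la\big(\wt B^\top\Psi[P]+D^\top\Psi[P]C_\Th\big)\bar X,w\big\ra,\qquad P\in\Sy^n .
\]
With $c=\la S_0F\bar X,F_1w\ra$, we have
\begin{equation}\label{kernel}
\la L^{\f S_0,0}\bar X,w\ra(s)=\int_s^T\la a_2(s),b_2(r)\ra\f(r)\,dr+c(s)\f(s).
\end{equation}
By \eqref{fixed}, the form $\fB'(\psi,\f)=\int_t^T\psi\la L^{\f S_0,0}\bar X,w\ra ds$ has norm at most $\cC\cN^2$. By \eqref{kernel}, it satisfies the hypothesis of Lemma \ref{l-tri} with $\mathbb H=\Sy^n$. Therefore
\[
\int_t^T\!\!\int_s^T|\la a_2(s),b_2(r)\ra|\,dr\,ds\le\cC\cN^2 .
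\]
Taking $\f=1$ in \eqref{kernel} and using \eqref{fixed} again, we also get $\int_t^T|c|\,ds\le\cC\cN^2$. Finally, insert $\f=\vartheta(s,\cdot)$ into \eqref{kernel}, take absolute values, and integrate in $s$.
\end{proof}

For the rest of this section, $(P_1,P_2)$ is a solution of the ERE on $[a,T]$, so that $K\Th+L=0$. A \emph{$\tau$-window} is an interval $[t,t_0]\subset[a,T]$ with $0<t_0-t\le\tau$. We write $\|w\|_K^2=\int_t^T\la Kw,w\ra ds$.

\begin{proposition}\label{p-sq}
Let $\tau\in(0,1]$, and let $w$ vanish outside a $\tau$-window $[t,t_0]$. Then
\[
\big|\cI(x,w)-\cI(x,0)-\|w\|_K^2\big|\le\cC\big(\omega(\tau)+\sqrt\tau\big)\cN(x,w)^2 .
\]
\end{proposition}

\begin{proof}
We write $\approx$ for equality up to an error of the stated size. By \eqref{defect}, $\dot{\bar y}=-\bff\bar\zeta+\Lambda w$. Hence $y_*=\bar y(t_0)+\int_t^{t_0}\bff\bar\zeta\,ds$. Moreover $\int_t^{t_0}|\bff\bar\zeta|\,ds\le\cC\sqrt\tau\,\cN(x,w)$. Together with \eqref{Lam}, this gives
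\begin{align*}
\la G_2(t)y_*,y_*\ra-\la G_2(t)\bar y(t),\bar y(t)\ra
&\approx2\int_t^{t_0}\la G_2(t)\bar y,\dot{\bar y}\ra ds
\approx2\int_t^{t_0}\la G_2(s)\bar y,\Lambda w\ra ds\\
&=-2\int_t^{t_0}\la L^s(s)\bar X,w\ra ds .
\end{align*}
The last equality uses $\bar y=P_2\bar X$, \eqref{diag} and $K\Th+L=0$. Adding \eqref{ito}, we obtain
\[
\cI(x,w)-\cI(x,0)-\|w\|_K^2\approx\int_t^{t_0}\Big(2\big\la(L^t(s)-L^s(s))\bar X,w\big\ra+\big\la(K^t(s)-K^s(s))w,w\big\ra\Big)ds .
\]
The differences on the right correspond to the weights
\[
S(s,r)=\bQ(t,r)-\bQ(s\wedge t_0,r),\qquad G(s)=G_1(t)-G_1(s\wedge t_0).
\]
Both are bounded by $\omega(\tau)$. By Proposition \ref{p-var} and homogeneity, the integral is at most $\cC\omega(\tau)\cN(x,w)^2$ in absolute value.
\end{proof}

\begin{corollary}\label{c-two}
There is $\tau\in(0,1]$, depending only on $\omega$ and the quantities on which $\cC$ depends, with the following property. If $w$ vanishes outside a $\tau$-window $[t,t_0]$, then
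\begin{gather}
\int_t^{t_0}|\Lambda w|\,ds\le\cC\|w\|_K,\label{energy}\\
\la U(t)x,x\ra\le\cC\big(|x|^2+\|\zeta^{x,w}\|^2\big),\qquad x\in\R^n.\label{quasi}
\end{gather}
\end{corollary}

\begin{proof}
Put $\e=\omega(\tau)+\sqrt\tau$, which tends to $0$ with $\tau$ by (H1). Let $|\psi|\le1$. By \eqref{Lam}, the function $\eta$ belonging to the input $\psi w$ satisfies $\|\eta\|_2^2\le\cC\tau\cN(0,w)^2$. Since $K\ge0$, we have $\|\psi w\|_K\le\|w\|_K$. So \eqref{coer} and Proposition \ref{p-sq} give
\[
\|\zeta^{0,\psi w}\|^2\le\cC\|w\|_K^2+\cC\e\,\cN(0,w)^2 .
\]
Take the supremum over $\psi$. For small $\e$ we get $\cN(0,w)\le\cC\|w\|_K$, and \eqref{energy} follows from \eqref{Lam}.

For general $x$, the same results now yield
\begin{align*}
\cC^{-1}\|\zeta^{x,0}\|^2-\cC|x|^2+\|w\|_K^2&\le\cI(x,0)+\|w\|_K^2\le\cI(x,w)+\cC\e\,\cN(x,w)^2\\
&\le\cC\|\zeta^{x,w}\|^2+\cC\e\big(|x|^2+\|\zeta^{x,0}\|^2+\|w\|_K^2\big).
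\end{align*}
After decreasing $\tau$ once more, the last two terms are absorbed by the left side. This proves \eqref{quasi}.
\end{proof}

From now on, $\tau$ is fixed as in Corollary \ref{c-two}.

\begin{proposition}\label{p-apr}
There is a constant $\cC_*$, independent of $a$ and of the solution, such that \eqref{bound} holds for all $t\in[0,T]$ and $s\in[a,T]$. One can take $\cC_*=\cC^{1+T/\tau}$.
\end{proposition}

\begin{proof}
Let $w$ vanish outside a $\tau$-window $[t,t_0]$. The equations for $U$ and $\bar X$ give
\[
\frac d{ds}\la U\bar X,\bar X\ra+|\bar\zeta|^2+\la U\bs\bar\zeta,\bs\bar\zeta\ra=2\la L^{I,I}\bar X,w\ra+\la K^{I,I}w,w\ra .
\]
Integrating over the window and comparing with \eqref{ito}, we get
\begin{equation}\label{biasvar}
\|\zeta^{x,w}\|^2=\la U(t_0)\bar X(t_0),\bar X(t_0)\ra+\int_t^{t_0}\big(|\bar\zeta|^2+\la U\bs\bar\zeta,\bs\bar\zeta\ra\big)ds .
\end{equation}

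We choose $w$ so that $\bar u=-\Xi_1\bar y-\Xi_2\bar z$ on the window. To do so, set
\begin{gather*}
C_0=C+(C_1-D\Xi_1)P_2,\qquad\Th_0=-\Xi_1P_2-\Xi_2P_2C_0,\\
A_0=A+(A_1-B\Xi_1)P_2+(A_2-B\Xi_2)P_2C_0 .
\end{gather*}
Since $D\Xi_2=0$, the four blocks of $F_0+F_1\Th_0$ are $I,\Th_0,P_2,P_2C_0$. Thus $\bb(F_0+F_1\Th_0)=A_0$ and $\bs(F_0+F_1\Th_0)=C_0$. Let $\dot x_0=A_0x_0$ with $x_0(t)=x$, and put $w=(\Th_0-\Th)x_0\chi_{[t,t_0]}$. On the window we then have $\bar X=x_0$ and $\bar\zeta=(F_0+F_1\Th_0)x_0$.

Put $g=1+\rho|P_2|^2$ and $V=1+|U|$. Since $\rho\le\cC$, we have $|A_0|+|C_0|^2\le\cC g$. By \eqref{PU},
\[
|\bar\zeta|^2+\la U\bs\bar\zeta,\bs\bar\zeta\ra\le\cC gV|x_0|^2,\qquad|x_0(s)|^2\le e^{\cC\int_t^sg\,dr}|x|^2 .
\]
Insert these bounds into \eqref{biasvar} and \eqref{quasi}, and take the supremum over $|x|=1$:
\[
V(t)\le\cC e^{\cC\int_t^{t_0}g\,dr}V(t_0)+\cC\int_t^{t_0}e^{\cC\int_t^sg\,dr}g(s)V(s)\,ds .
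\]
This holds for every $\tau$-window ending at $t_0$. Apply Gronwall's inequality to $V(t)e^{-\cC\int_t^{t_0}g\,dr}$. The result is
\[
V(t)\le\cC V(t_0)e^{2\cC\int_t^{t_0}g\,dr}.
\]
Now cover $[s,T]$ by at most $1+T/\tau$ consecutive windows, and use $V(T)=2$ and \eqref{PU}.
\end{proof}

\begin{proposition}\label{p-L2}
If \eqref{rank} holds, then $\int_a^T|P_2|^2ds\le\cC(1+T/\tau)\|\Xi_0\|_\infty^2$.
\end{proposition}

\begin{proof}
By \eqref{rank}, the matrix $\Lambda_0=\Lambda\Xi_0$ equals $P_2+\wh B\Xi_0$, and the blocks of $F_1\Xi_0$ are $0,\Xi_0,0,0$. Thus $\Xi_0^\top K\Xi_0$ contains neither $P_1$ nor $P_2$, and $|\Xi_0^\top K\Xi_0|\le\cC\|\Xi_0\|_\infty^2$.

Let $[t,t_0]$ be a $\tau$-window and $e\in\R^m$ a unit vector. Apply \eqref{energy} to $w=\Xi_0\Lambda_0^\top e\,\chi_{[t,t_0]}$:
\[
\int_t^{t_0}|\Lambda_0^\top e|^2ds=\int_t^{t_0}\la e,\Lambda w\ra ds\le\cC\|\Xi_0\|_\infty\Big(\int_t^{t_0}|\Lambda_0^\top e|^2ds\Big)^{1/2}.
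\]
So the left side is at most $\cC\|\Xi_0\|_\infty^2$. Sum over an orthonormal basis of $\R^m$ and over the windows, and use $P_2=\Lambda_0-\wh B\Xi_0$.
\end{proof}

\section{Well-posedness of the ERE}\label{s4}

\subsection{Local solvability}

As in \cite{LMW,MW}, we iterate on the feedback. Lemma \ref{l-K} keeps the iteration well defined for indefinite weights. For an admissible $\Th$, put
\[
\Gamma[\Th]=-K^{-1}L,\qquad|\mathbf P(s)|=\sup_{t\in[0,T]}|P_1(t,s)|+|P_2(s)| .
\]
Solutions of the ERE correspond to admissible fixed points of $\Gamma$. For $a=T$, a solution on $[a,T]$ means the terminal data.

\begin{lemma}\label{l-loc}
The ERE has at most one solution on each interval $[a,T]$. For every $\lambda>0$ there is $h>0$, independent of $a$, such that any solution on $[a,T]$ with $|\mathbf P(a)|\le\lambda$ extends to $[(a-h)^+,T]$.
\end{lemma}

\begin{proof}
The right sides of the differential equations in \eqref{ERE}, and the matrices $K$ and $L$, are polynomials in $(P_1,P_2,\Th)$ with bounded coefficients. Let $a'<a$, and let $\Th,\Th'$ be admissible on $[a',T]$ and equal on $[a,T]$. Suppose that on $[a',a]$ both feedbacks are bounded by $\mu$, and $|\mathbf P|,|\mathbf P'|\le\lambda+1$. By Lemma \ref{l-K}, $|K^{-1}-K'^{-1}|\le\delta^{-2}|K-K'|$. Hence Gronwall's inequality gives
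\begin{equation}\label{lip}
|\Gamma[\Th](s)-\Gamma[\Th'](s)|\le c(\lambda,\mu)\int_s^a|\Th-\Th'|\,dr\qquad\text{for a.e. }s\in[a',a].
\end{equation}
For two solutions on the same interval, use \eqref{lip} with $a=T$ and large $\lambda,\mu$. Gronwall's inequality shows that the solutions coincide.

For existence, let $\mu$ bound $\delta^{-1}|L|$ over all arguments with $|\mathbf P|\le\lambda+1$. Consider all extensions of the given feedback to $[(a-h)^+,T]$ that are bounded by $\mu$ on the new interval. They form a complete metric space under the $L^\infty$ distance.

If $h$ is small in terms of $\lambda$, $\mu$ and the data, then for each such extension the differential equations have solutions on the new interval, with $|\mathbf P|\le\lambda+1$. Each extension is therefore admissible, by Lemma \ref{l-dec}. The values of $\Gamma[\Th]$ on $[a,T]$ depend only on $\Th|_{[a,T]}$. So, by Lemma \ref{l-K}, $\Gamma$ maps the space into itself. By \eqref{lip}, it is a contraction once $h\,c(\lambda,\mu)<1$.
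\end{proof}

\subsection{Global solvability}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Let $t_*$ be the infimum of those $a\in[0,T]$ for which there is a solution on $[a,T]$. By Lemma \ref{l-loc}, $t_*<T$, and these solutions fit together into a unique solution on $(t_*,T]$. Lemma \ref{l-K} and Proposition \ref{p-apr} give $K\ge\delta I$ and \eqref{bound}.

Suppose that $\int_{t_*}^T\rho|P_2|^2dr<\infty$. By Proposition \ref{p-apr}, $|\mathbf P|$ is bounded on $(t_*,T]$. So Lemma \ref{l-loc} applies with a single $h$ at all $a>t_*$. Taking $a<t_*+h$ shows that $t_*=0$ and that the solution extends to $[0,T]$.

(ii) Put $\phi(s)=\int_s^T\rho|P_2|^2dr$. By \eqref{bound}, $-\dot\phi\le\cC_*\rho\,e^{\cC_*\phi}$. Hence
\[
1-e^{-\cC_*\phi(s)}\le\cC_*^2\int_0^T\rho\,dr\le\frac12 .
\]
So $\phi$ is bounded, and (i) applies.

(iii) Proposition \ref{p-L2} gives $\int_{t_*}^T|P_2|^2ds<\infty$. Since $\rho$ is bounded, (i) applies again.

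The assertion on equilibrium strategies follows from Proposition \ref{p-ver}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Apply Theorem \ref{main} with $\rho=0$. The bound on $\mathbb V$ follows from \eqref{bound}, and the sign of $P_1$ from \eqref{ito} with $w=0$.
\end{proof}

Under \eqref{old}, every continuous solution with $P_1\ge0$ has $K\ge\delta I$, and hence a bounded feedback. Our uniqueness class therefore contains the one in \cite{LMW}.

\section{Sharpness of the structural conditions}\label{s5}

\begin{proof}[Proof of Theorem \ref{sharp}]
If $B(\ker D)=\R^n$, then \eqref{rank} has a constant solution $\Xi_0$. Under the range condition in (ii), there are constant $\Xi_1,\Xi_2$ with $\rho=0$. So in both parts sufficiency follows from Theorem \ref{main}.

For necessity, we embed Example \ref{ex1} into the given structure. Let $T=3$, and fix a unit vector $e\in\R^k$.

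\smallskip
(i) Suppose that $B(\ker D)\ne\R^n$. Choose a unit vector $\ell$ orthogonal to $B(\ker D)$. Then $B^\top\ell\in(\ker D)^\perp$, so $\ell^\top B=\nu^\top D$ for some $\nu\in\R^n$. Let $m=2$ and $\lambda>0$, and consider
\[
\begin{cases}
dX=(X+Bu-\ell Y_1-\ell Z_2)ds+Du\,dW,\\
dY_1=(\ell^\top X-Y_1-\lambda e^\top u)ds+Z_1dW,&Y_1(T)=\ell^\top X(T),\\
dY_2=\nu^\top(X+Bu-\ell Y_1-\ell Z_2)ds+Z_2dW,\quad&Y_2(T)=\nu^\top X(T).
\end{cases}
\]
The weights are $\bQ=\operatorname{diag}(0,\lambda^2I,0,0)$, $G_1=0$ and $G_2=2I$. The last equation forces $Y_2=\nu^\top X$ and $Z_2=\nu^\top Du$. Its purpose is to remove the control from the drift of $\ell^\top X$.

We look for a solution of the form
\[
P_1(t,s)=p_1(s)\ell\ell^\top,\qquad P_2(s)=\begin{pmatrix}p_2(s)\ell^\top\\ \nu^\top\end{pmatrix},\qquad\Th(s)=\lambda^{-1}\theta(s)\ell^\top,
\]
with $\theta(s)\in\R^k$. Put $g=D^\top\ell/\lambda$. Since $\ell^\top B=\nu^\top D$,
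\begin{gather*}
\ell^\top A_\Th=(1-p_2)\ell^\top,\qquad\ell^\top\wt B=0,\qquad\Lambda=\begin{pmatrix}\lambda e^\top\\0\end{pmatrix},\\
K=\lambda^2(I+p_1gg^\top),\qquad L=2\lambda p_2\,e\ell^\top .
\end{gather*}
The second row of \eqref{P2} holds identically. The first row reads $\dot p_2=(1-p_2)^2-e^\top\theta$, $p_2(T)=1$. For $\theta=0$ it is solved by $p_2\equiv1$, so (H2) holds by Lemma \ref{l-dec}. Conditions (H1), (H3) and \eqref{old} are clear.

The ERE reduces to $\theta=-2p_2(I+p_1gg^\top)^{-1}e$ and
\begin{equation}\label{red}
\begin{cases}
\dot p_1+\big[2(1-p_2)+(g^\top\theta)^2\big]p_1+|\theta|^2=0,\quad&p_1(T)=0,\\
\dot p_2=(1-p_2)^2+2\kappa p_2,&p_2(T)=1,
\end{cases}
\end{equation}
where $\kappa=e^\top(I+p_1gg^\top)^{-1}e$. The first equation gives $p_1\ge0$, and so $0<\kappa\le1$.

If $g=0$, then $p_2(s)=\tan(\frac\pi4-T+s)$. In that case \eqref{red} is solvable on $[T-1,T]$, and $p_2(T-1)<0$. By continuous dependence on $g$, both facts remain true for large $\lambda$. Fix such a $\lambda$. Wherever $p_2\le0$,
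\[
\dot p_2\ge(1-p_2)^2+2p_2=1+p_2^2 .
\]
Thus, as $s$ decreases from $T-1$, the function $p_2$ stays negative and $\arctan p_2$ decreases at rate at least one. So $(p_1,p_2)$ becomes unbounded at some time $t_*\ge T-1-\pi/2>0$. By Lemma \ref{l-loc}, a global solution of the ERE would coincide with this one on $(t_*,T]$. Hence there is none.

\smallskip
(ii) Suppose that the range condition fails. Then there are a unit vector $\ell\in\R^n$ and a vector $y_0\in\R^m$ such that $\ell^\top B=0$ and $(\ell^\top A_1y_0,\ell^\top A_2y_0)\ne(0,0)$. Choose $c\in\R$ with $\ell^\top(A_1+cA_2)y_0\ne0$, and rescale $y_0$ so that this number is $-1$. Take
\[
A=I,\quad C=cI,\quad\wh A=-y_0\ell^\top,\quad\wh B=y_0e^\top,\quad\wh C=I,\quad\wh D=0,\quad H=y_0\ell^\top,
\]
with weights $\bQ=\operatorname{diag}(0,I,0,0)$, $G_1=0$ and $G_2=2|y_0|^{-2}I$.

For $P_1=p_1\ell\ell^\top$, $P_2=p_2y_0\ell^\top$ and $\Th=\theta\ell^\top$, we find
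\[
\ell^\top A_\Th=(1-p_2)\ell^\top,\qquad\Lambda=y_0e^\top,\qquad K=I,\qquad L=2p_2\,e\ell^\top .
\]
Equation \eqref{P2} is again $\dot p_2=(1-p_2)^2-e^\top\theta$. So (H1)--(H3) and \eqref{old} hold as before. The ERE reduces to $\theta=-2p_2e$ and
\[
\dot p_1+\big[2(1-p_2)+c^2\big]p_1+4p_2^2=0,\qquad\dot p_2=1+p_2^2,\qquad p_1(T)=0,\quad p_2(T)=1 .
\]
This solution blows up at $T-3\pi/4>0$. By Lemma \ref{l-loc}, there is no global solution.
\end{proof}

\end{document}
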